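\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\mc}{\mathcal}
\newcommand{\bb}{\mathbb}
\newcommand{\ov}{\overline}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{A Short Proof of the Generalization Bound for the Batched Weighted Average Algorithm with V-geometrically Ergodic Markov Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the generalization bound of Cuong, Ho and Dinh for the batched weighted average algorithm trained on a V-geometrically ergodic Markov chain. The original proof imports a uniform convergence theorem for such chains. We replace that theorem by a one-step recursion that needs only $e^x \geq 1+x$ and Markov's inequality. The robustness bound follows at once, as does a better dependence of the sample size on the accuracy. The printed theorem has a factor $\ln(1/\rho)$ on the wrong side of a fraction and has no condition on the initial state. We repair both points and show by counterexamples that the statement is false without either repair.
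\end{abstract}

\section{Introduction}
A basic question in statistical learning is how many examples an algorithm needs when the examples depend on one another. Cuong, Ho and Dinh \cite{cuong} answered it for the \emph{batched weighted average} (BWA) algorithm, which averages all hypotheses with weights that decay exponentially in their training loss. Their main theorem gives an explicit sample size beyond which, for V-geometrically ergodic Markov data, the expected $L_1$-loss is within $\epsilon$ of the optimum with probability $1-\delta$.

Their proof has three layers. It quotes a uniform convergence theorem of Zou, Xu and Chang \cite{zou}, deduces that every bad hypothesis has a small weight, and then integrates over good and bad hypotheses separately. All the difficulty caused by dependence lies in the quoted theorem.

In this paper, we prove the bound directly from the definition of V-geometric ergodicity. The idea is to add a small correction to each loss, so that its conditional mean given the data up to $k$ steps earlier is at least its stationary mean. A slowly decaying exponential of the accumulated loss hardly changes in $k$ steps. Its expectation therefore obeys a one-step recursion, and this gives uniform convergence. A single integration then bounds the loss of the algorithm. We do not divide the sample into blocks, compare it with an independent sample, or use Hoeffding's lemma or a martingale inequality.

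Theorem 1 of \cite{cuong} needs two repairs before it can be proven. Firstly, the last step of its proof converts a condition on the sample size into one on the effective sample size, and puts $\ln(1/\rho)$ in the denominator instead of the numerator, where $\rho$ is the mixing rate. We prove the corrected formula for every $\rho$, and the printed formula for $\rho \geq e^{-\sqrt{3}}$. This contains the range $\rho \geq e^{-1}$ in which the printed condition implies the corrected one. Secondly, the law of the initial state is left unspecified. We use a condition that covers all stationary chains, and all uniformly ergodic chains from any start. No numerical constant of \cite{cuong} is made worse.

\section{Related Work}
The BWA algorithm is the batch form of the weighted average algorithm of Kivinen and Warmuth \cite{kivinen}. Measuring its performance through the prior volume of the good hypotheses goes back to Freund, Mansour and Schapire \cite{freund}. Our Lemma \ref{lem:gibbs} is a case of the Gibbs variational inequality, which is standard in PAC-Bayesian analysis \cite{alquier}. PAC-Bayesian oracle inequalities for time series such as \cite[Theorem 9]{alw} do not give the theorem by themselves, because their remainder does not vanish when the learning rate is held fixed, as it is here.

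The customary route to uniform convergence for mixing data is blocking \cite{yu,modha}. One splits the sample into widely spaced parts, compares them with independent variables through a mixing lemma, applies an exponential inequality for independent variables, and recombines the parts. The form of the effective sample size in \cite{zou,cuong} comes from this method \cite{modha}. Short proofs of concentration are known for chains with an $L^2$ spectral gap \cite{kachaiev} and for finite chains \cite{saks}. However, a V-geometrically ergodic chain need not have such a gap \cite{km}, nor a finite worst-case mixing time.

Our Lemma \ref{lem:unif} draws on two earlier ideas. Conditioning on the data $k$ steps back, and paying separately for the remaining bias, is the approach of Agarwal and Duchi \cite{agarwal} and of Ab\'el\`es, Clerico and Neu \cite{abeles}. Both then obtain concentration by splitting the sum into $k$ interleaved subsequences. Bounding a Laplace transform by removing the terms near a given term, and restoring them by monotonicity, is the idea behind Janson's lower tail inequality \cite{janson}. Our contribution is to combine the two in one recursion over time, which makes the splitting unnecessary.

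\section{Preliminaries}
This section fixes the notation, which follows \cite{cuong}, and proves the only probabilistic estimate that we need.

\subsection{V-geometrically Ergodic Markov Chain}
Let $(Z_i)_{i \geq 1}$ be a Markov chain on $\mc{Z}$ with $s$-step transition probabilities $P^s(\cdot|z)$ and stationary distribution $\pi$. We write $\pi f = \int f \, d\pi$ and $\|P_1-P_2\|_{TV} = 2\sup_E |P_1(E)-P_2(E)|$.

\begin{definition} \label{def:vgeo}
The chain is V-geometrically ergodic, for a measurable $V : \mc{Z} \to [1,\infty)$ and constants $\gamma, B \in (0,\infty)$ and $\rho \in (0,1)$, if $\pi V < B$ and
\[ \|P^s(\cdot|z) - \pi\|_{TV} \leq \gamma \rho^s V(z) \quad \text{for all } z \in \mc{Z} \text{ and } s \geq 1. \]
The effective sample size of $(Z_i)_{i=1}^n$ is $n_e = \big\lfloor n / \lceil (8n/\ln(1/\rho))^{1/2} \rceil \big\rfloor$.
\end{definition}

We assume throughout that the initial state satisfies
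\begin{equation} \label{eq:start}
\bb{E} V(Z_1) \leq B.
\end{equation}
This is automatic if $Z_1 \sim \pi$ or if $V \equiv 1$. For any fixed starting point, it holds once $B$ is chosen large enough. Section \ref{sec:start} shows that it cannot be dropped.

\subsection{Settings}
The training data $S = (Z_i)_{i=1}^n = (X_i,Y_i)_{i=1}^n$ come from such a chain on $\mc{Z} = \mc{X} \times \mc{Y}$, with $\mc{X} \subset \bb{R}^d$ and $\mc{Y} \subset \bb{R}$ compact. The hypothesis space $\mc{H}$ consists of functions $h : \mc{X} \to \mc{Y}$ and carries a probability measure $\mu$, with $(h,x) \mapsto h(x)$ measurable. The loss of $h$ is $\ell_h(x,y) = |h(x)-y|$, and $M, L > 0$ are constants such that
\[ \ell_h \leq M \quad \text{and} \quad |\ell_h - \ell_{h'}| \leq L \|h-h'\|_\infty \quad \text{for all } h, h' \in \mc{H}. \]
The empirical and expected losses are $l_S(h) = \frac1n \sum_{i=1}^n \ell_h(Z_i)$ and $l(h) = \pi \ell_h$.

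Let $\mc{N}(\mc{H},r)$ be the least number of $\|\cdot\|_\infty$-balls of radius $r$ that cover $\mc{H}$. The covering number in \cite{cuong} uses a H\"older norm and is at least as large, so our results hold for it too. We need no smoothness beyond the finiteness of $\mc{N}$.

\subsection{Uniform Convergence Rate of the Empirical Loss}
In the following lemma, the lag $k$ is a free parameter.

\begin{lemma} \label{lem:unif}
Let $\epsilon \in (0,3M]$, $t = \frac{\epsilon}{12M}$ and $N = \mc{N}(\mc{H},\frac{\epsilon}{48L})$. For every integer $k$ with $1 \leq k \leq tn/4$,
\[ \bb{P}\left( \forall h \in \mc{H}, \ |l_S(h) - l(h)| \leq \frac{\epsilon}{4} \right) \geq 1 - 2N e^{-t^2 n/(8k)} - \frac{2\gamma B \rho^k}{t}. \]
\end{lemma}

\begin{proof}
\emph{The correction.} Let $\mc{F}_j = \sigma(Z_1,\ldots,Z_j)$, trivial for $j \leq 0$, and let $D = \min\{1, \gamma\rho^k V/2\}$. By Definition \ref{def:vgeo} and the Markov property, every measurable $f : \mc{Z} \to [0,1]$ satisfies
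\begin{equation} \label{eq:mix}
\big| \bb{E}[f(Z_i) \mid \mc{F}_j] - \pi f \big| \leq D(Z_j) \quad \text{for } j \geq 1 \text{ and } i \geq j+k.
\end{equation}
Put $R_i = 1$ for $i \leq 2k$ and $R_i = D(Z_{i-k})$ for $i > 2k$. In the second case, \eqref{eq:mix} with $f = D$ and $j = 1$, together with \eqref{eq:start}, gives $\bb{E}R_i \leq \pi D + \bb{E}D(Z_1) \leq \gamma B\rho^k$. Since $2k/n \leq t/2$, Markov's inequality for the sum over $i > 2k$ yields
\begin{equation} \label{eq:R}
\bb{P}\Big( \frac1n \sum_{i=1}^n R_i > t \Big) \leq \frac{2\gamma B\rho^k}{t}.
\end{equation}

\emph{The recursion.} Fix a measurable $f : \mc{Z} \to [0,1]$, and let $p = \pi f$ and $g_i = f(Z_i) + R_i \in [0,2]$. Then $\bb{E}[g_i \mid \mc{F}_{i-k}] \geq p$, trivially for $i \leq 2k$ and by \eqref{eq:mix} for $i > 2k$. Let $\lambda = t/(4k)$ and $W_i = e^{-\lambda(g_1 + \cdots + g_i)}$, with $W_i = 1$ for $i \leq 0$. Since $W_i \geq e^{-2\lambda k} W_{i-k} \geq (1-t/2) W_{i-k}$, we have
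\[ W_{i-1} - W_i = (e^{\lambda g_i} - 1) W_i \geq \lambda (1-t/2) \, g_i W_{i-k}. \]
Conditioning on $\mc{F}_{i-k}$ gives $\bb{E}[g_i W_{i-k}] \geq p \, \bb{E}W_{i-k} \geq p \, \bb{E}W_{i-1}$. Hence
\[ \bb{E}W_i \leq \big(1 - \lambda(1-t/2)p\big) \, \bb{E}W_{i-1} \leq e^{-\lambda(p - t/2)} \, \bb{E}W_{i-1}. \]
Iterating from $W_0 = 1$ and applying Markov's inequality, we obtain
\begin{equation} \label{eq:g}
\bb{P}\Big( \frac1n \sum_{i=1}^n g_i < p - t \Big) \leq e^{\lambda n(p-t)} \, \bb{E}W_n \leq e^{-\lambda n t/2} = e^{-t^2 n/(8k)}.
\end{equation}
Outside the events in \eqref{eq:R} and \eqref{eq:g}, we have $\frac1n \sum_i f(Z_i) \geq \pi f - 2t$.

\emph{The cover.} Pick one hypothesis $h'$ from each of the $N$ balls, and take $f = \ell_{h'}/M$ and $f = 1 - \ell_{h'}/M$. The event in \eqref{eq:R} is the same for all these $2N$ functions. So, with the stated probability, every $h'$ satisfies $|l_S(h') - l(h')| \leq 2tM = \epsilon/6$. Any $h \in \mc{H}$ shares a ball with some $h'$, and then $|\ell_h - \ell_{h'}| \leq \epsilon/24$. Therefore $|l_S(h) - l(h)| \leq \epsilon/6 + 2\epsilon/24 = \epsilon/4$. \qed
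\end{proof}

\section{The Batched Weighted Average Algorithm}
The algorithm has one parameter $\alpha \in (0,1)$. Each hypothesis $h$ starts with weight $1$, and the $i$-th example multiplies this weight by $\alpha^{\ell_h(Z_i)}$. The normalized weights and the resulting predictor are
\[ P_n(h) = \frac{\alpha^{n l_S(h)}}{\int_{\mc{H}} \alpha^{n l_S} \, d\mu} \qquad \text{and} \qquad \ov{h}_n(x) = \int_{\mc{H}} P_n(h) h(x) \, d\mu. \]
The triangle inequality and Fubini's theorem give
\begin{equation} \label{eq:convex}
l(\ov{h}_n) \leq \int_{\mc{H}} P_n(h) \, l(h) \, d\mu \leq M.
\end{equation}

\section{Generalization Bound for BWA Algorithm}
The benchmark is the optimal expected loss $\gamma^* = \inf\{ r : \mu(l \leq r) > 0 \} \geq 0$. For $u > 0$, the hypotheses within $u$ of it have volume $\mc{V}_u = \mu(l \leq \gamma^* + u) > 0$. The next lemma is deterministic. It turns uniform convergence into a bound on the loss of the algorithm.

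\begin{lemma} \label{lem:gibbs}
If $|l_S(h) - l(h)| \leq \Delta$ for all $h \in \mc{H}$, then for every $u > 0$,
\[ l(\ov{h}_n) \leq \gamma^* + u + 2\Delta + \frac{\ln(1/\mc{V}_u)}{n \ln(1/\alpha)}. \]
\end{lemma}

\begin{proof}
The numerator of $P_n(h)$ is at most $\alpha^{n(l(h) - \Delta)}$, and the denominator is at least $\mc{V}_u \alpha^{n(\gamma^* + u + \Delta)}$. Thus,
\[ \ln P_n(h) \leq n \ln(1/\alpha) \big( \gamma^* + u + 2\Delta - l(h) \big) + \ln(1/\mc{V}_u). \]
Integrate against $P_n \, d\mu$. The left side becomes $\int P_n \ln P_n \, d\mu \geq \int (P_n - 1) \, d\mu = 0$, and the claim follows from \eqref{eq:convex}. \qed
\end{proof}

The two lemmas give the main theorem.

\begin{theorem} \label{thm:main}
Let $S$ be a V-geometrically ergodic Markov chain satisfying \eqref{eq:start}. Let $\epsilon \in (0,3M]$, $\delta \in (0,1)$ and
\[ A = \frac{1152M^2}{\epsilon^2} \left( \ln\frac{2}{\delta} + \ln(1+\gamma B e^{-2}) + \ln \mc{N}\left(\mc{H}, \frac{\epsilon}{48L}\right) \right). \]
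Then $\bb{P}\big( l(\ov{h}_n) - \gamma^* \leq \epsilon \big) \geq 1 - \delta$ whenever
\begin{equation} \label{eq:two}
n_e \geq A \qquad \text{and} \qquad n \geq \frac{4 \ln(1/\mc{V}_{\epsilon/4})}{\epsilon \ln(1/\alpha)}.
\end{equation}
The same conclusion holds if, for some $\kappa \geq \frac13 \ln\frac{1}{\rho}$,
\begin{equation} \label{eq:one}
n_e \geq A + \left( \frac{3\kappa \big( \ln\frac{1}{\mc{V}_{\epsilon/4}} + \ln\frac{2M}{\epsilon} \big)}{2\epsilon \ln\frac{1}{\alpha}} \right)^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}
Assume \eqref{eq:two}, and let $t$ and $N$ be as in Lemma \ref{lem:unif}, so that $1152M^2/\epsilon^2 = 8/t^2$. Take $k = \lceil (8n/\ln(1/\rho))^{1/2} \rceil$. Then $n/k \geq n_e \geq (8\ln 2)/t^2 \geq 4/t$, so Lemma \ref{lem:unif} applies. Since $\rho^k \leq e^{-8n/k} \leq e^{-8n_e}$, its event fails with probability at most
\[ 2N e^{-t^2 n_e/8} + \gamma B \, n_e e^{-8n_e} \leq 2N (1 + \gamma B e^{-2}) e^{-t^2 n_e/8} \leq \delta. \]
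Here we used $n_e e^{-8n_e} \leq e^{-2-n_e}$ and then $n_e \geq A$. On that event, Lemma \ref{lem:gibbs} with $u = \Delta = \epsilon/4$ gives $l(\ov{h}_n) - \gamma^* \leq \epsilon/4 + \epsilon/2 + \epsilon/4 = \epsilon$.

Now assume \eqref{eq:one}. If $\epsilon \geq M$, the conclusion is immediate from \eqref{eq:convex}. Otherwise $\ln(2M/\epsilon) > 0$, and \eqref{eq:two} follows because $n \geq 8n_e^2/\ln(1/\rho)$ by the definition of $n_e$. \qed
\end{proof}

The proof in \cite{cuong} works from the two conditions
\[ n_e \geq A \qquad \text{and} \qquad n \geq \frac{12}{\epsilon \ln(1/\alpha)} \left( \ln\frac{1}{\mc{V}_{\epsilon/4}} + \ln\frac{2M}{\epsilon} \right), \]
which imply \eqref{eq:two} in the nontrivial case $\epsilon < M$. Merging them correctly gives \eqref{eq:one} with $\kappa = \ln(1/\rho)$, a value that Theorem \ref{thm:main} allows for every $\rho$. The formula printed in \cite{cuong} is \eqref{eq:one} with $\kappa = 1/\ln(1/\rho)$. This value is allowed for $\rho \geq e^{-\sqrt{3}}$, and Section \ref{sec:rho} shows that it fails for small $\rho$. Definition \ref{def:vgeo} remains true when $\rho$ is increased, so every chain has an admissible $\rho$ for which the printed formula is valid.

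The lag above was chosen only to match the definition of $n_e$. A logarithmic lag gives a better rate.

\begin{corollary} \label{cor:log}
The condition $n_e \geq A$ in \eqref{eq:two} can be replaced by
\[ n \geq \frac{1152M^2 k}{\epsilon^2} \ln\frac{4\,\mc{N}(\mc{H},\frac{\epsilon}{48L})}{\delta}, \quad \text{where } k = \left\lceil \frac{\ln\big(1 + 48M\gamma B/(\epsilon\delta)\big)}{\ln(1/\rho)} \right\rceil. \]
\end{corollary}

\begin{proof}
For this $k$, we have $n/k \geq 4/t$, and each error term in Lemma \ref{lem:unif} is at most $\delta/2$. Apply Lemma \ref{lem:gibbs} as before. \qed
\end{proof}

For a fixed chain, $n_e \geq A$ requires $n$ to be of order $\epsilon^{-4}\ln^2(N/\delta)$. Corollary \ref{cor:log} requires only $\epsilon^{-2}\ln(N/\delta)$ up to a logarithmic factor, the order familiar from independent blocks for stationary data \cite{yu}.

\section{Robustness Bound for BWA Algorithm}
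Suppose that the algorithm is trained on $\wt{S} = (X_i, Y_i + \xi_i)_{i=1}^n$, where the noise satisfies $|\xi_i| \leq \Xi/2$ and is otherwise arbitrary. The quantities $l$, $\gamma^*$ and $n_e$ still refer to the noiseless chain $S$. We recover Theorem 2 of \cite{cuong}, with the same two repairs.

\begin{theorem}
Under the hypotheses of Theorem \ref{thm:main}, with either \eqref{eq:two} or \eqref{eq:one}, the predictor trained on $\wt{S}$ satisfies $\bb{P}\big( l(\ov{h}_n) - \gamma^* \leq \epsilon + \Xi \big) \geq 1 - \delta$.
\end{theorem}

\begin{proof}
By the triangle inequality, $|l_{\wt{S}}(h) - l_S(h)| \leq \Xi/2$ for all $h$. In the proof of Theorem \ref{thm:main}, apply Lemma \ref{lem:gibbs} to $\wt{S}$ with $u = \epsilon/4$ and $\Delta = \epsilon/4 + \Xi/2$. \qed
\end{proof}

\section{Counterexamples to the Printed Statement}
The examples below justify the two repairs and play no part in the proofs. In both, $\mc{X} = \mc{Y} = [0,1]$, the space $\mc{H}$ consists of the constant functions $0$ and $1$, $\mu$ is uniform, and $\pi$ is the point mass at $z_0 = (0,0)$. We take $\epsilon = 1/4$, $\delta = 1/2$ and $\gamma = B = 2$. Then $M = L = 1$, $\gamma^* = 0$, $\mc{V}_{\epsilon/4} = 1/2$, and $A$ is an absolute constant.

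\subsection{The Position of $\ln(1/\rho)$} \label{sec:rho}
Let the chain start at $z_0$ and let every state move to $z_0$. This chain is stationary and satisfies Definition \ref{def:vgeo} with $V \equiv 1$ and any $\rho$. Fix $n \geq A+1$ and $\alpha = 2^{-1/n}$. For small enough $\rho$, we have $n_e = n$, and \eqref{eq:one} holds with $\kappa = 1/\ln(1/\rho)$. Yet $l(\ov{h}_n) = \alpha^n/(1+\alpha^n) = 1/3 > \epsilon$ with probability one.

\subsection{The Initial State} \label{sec:start}
For $j \geq 1$, let $z_j = (1/j, 1)$ move to $z_{j-1}$, and let every other state move to $z_0$. Definition \ref{def:vgeo} holds with $\rho = 1/2$, $V(z_j) = 2^j$, and $V = 1$ elsewhere. For fixed $\alpha$ and $\kappa$, conditions \eqref{eq:two} and \eqref{eq:one} hold once $n$ is large. If the chain starts at $z_n$, however, all $n$ training labels equal $1$, and $l(\ov{h}_n) = 1/(1+\alpha^n) > \epsilon$ with probability one.

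\section{Conclusion}
The generalization and robustness bounds for the BWA algorithm rest on two elementary facts. The exponential of a suitably corrected cumulative loss satisfies a one-step recursion in expectation, and the normalized weights have nonnegative relative entropy with respect to the prior. Together they prove the corrected theorems of \cite{cuong} from the definitions, without any outside concentration result.

\end{document}
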